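# Projected least squares for fermionic marginals: quadratically many copies at every fixed order and accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-body correlations of $m$ fermionic modes form a vector with order $m^{2k}$ entries and Euclidean norm $O(m^{k/2})$. Fermionic classical shadows use order $m^{2k}\epsilon^{-2}$ copies to estimate it with error $\epsilon m^{k/2}$. We show that a projection step reduces this cost to $O(m^2\epsilon^{-4})$, for every state and every fixed $k\ge2$, provided $\epsilon\ge Cm^{-1/2}$. At constant filling, the same number of copies yields the normalized $k$-body reduced density matrix in trace distance. For Euclidean error and $Cm^{-1/2}\le\epsilon\le c$, the rate is optimal among all nonadaptive single-copy measurements. For $k=2$, a polynomial-time estimator attains it up to a logarithm, and the optimal cost for $\epsilon\le cm^{-1/2}$ is $\Theta(m^4\epsilon^{-2})$. The two-body cost therefore jumps by a factor of order $m$ at $\epsilon\asymp m^{-1/2}$. For $k\ge3$, our sample-optimal estimator is not computationally efficient. The upper bounds rest on a norm inequality for fermionic Hamiltonians. Its proof also shows that the $k$-body correlations of any state are within $O(m^{k/2-2/5})$ of those of a mixture of Gaussian states.

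## I. Introduction

A quantum simulation of fermions usually ends with the estimation of few-body marginals. The two-body marginal alone determines the energy under every two-body Hamiltonian. Known measurement schemes estimate all $k$-body correlations from $n$ copies with variance of order $m^k/n$ per entry [1–3]. Summing over entries gives a cost of order $m^{2k}\epsilon^{-2}$ for Euclidean error $\epsilon m^{k/2}$. Particle-number symmetry helps at low filling [4, 5]. Two-copy measurements reach entrywise error $\xi$ with $O(\xi^{-4}\log m)$ copies [6], but this is no improvement at the required value $\xi\asymp\epsilon m^{-k/2}$.

For full state tomography, Guță, Kahn, Kueng and Tropp showed that *projected least squares* (PLS) can be much more accurate than the linear estimate from which it starts [7]. The analogous idea for marginals is to impose $N$-representability constraints, which express that a marginal comes from a global state. This idea has been studied extensively [8–11], but we know of no proof that it improves the worst-case exponent of $m$. There are two obstacles. Exact $N$-representability is QMA-hard [12]. Moreover, the gain in [7] comes from low rank, whereas at half filling even a Slater determinant has marginals whose rank is proportional to their dimension.

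We prove that a polynomial gain is available for every state. Up to a relative error of order $m^{-1/2}$, each $k$-body marginal is a bounded combination of $k$-th powers of one-body objects. Projecting onto these combinations reduces the cost at fixed accuracy from $m^{2k}$ to $m^2$. We also prove that both this rate and the threshold $m^{-1/2}$ are optimal for nonadaptive single-copy measurements.

### A. Background and estimator

Fix $k\ge2$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $k$. We assume that $m$ exceeds such a constant.

Let $\gamma_1,\dots,\gamma_{2m}$ be Majorana operators, with $\gamma_a\gamma_b+\gamma_b\gamma_a=2\delta_{ab}$. The space $\Lambda^p=\bigwedge^p\mathbb R^{2m}$ has an orthonormal basis $e_S$, indexed by sets $S=\{s_1<\dots<s_p\}$, and Euclidean norm $|\cdot|$. Define hermitian operators by linear extension of
$$q(e_S)=i^{\lfloor p/2\rfloor}\gamma_{s_1}\cdots\gamma_{s_p}.$$
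The $j$-body correlation vector $\mu_j=\mu_j(\rho)\in\Lambda^{2j}$ is given by $\langle\mu_j,h\rangle=\operatorname{tr}(\rho\, q(h))$. We measure the error of an estimate by
$$\operatorname{err}(\hat\mu)=m^{-k/2}|\hat\mu-\mu_k|.$$
This is the error relative to the largest possible signal. Every Slater determinant has $|\mu_k|^2=\binom mk$, and no state exceeds this by more than a constant factor.

We identify $B\in\Lambda^2$ with a real antisymmetric matrix and write $B^{[j]}=B^{\wedge j}/j!$. The covariance matrix $\Gamma=\mu_1$ of any state has operator norm $\|\Gamma\|_\infty\le1$, so $|\Gamma|^2\le m$. Each such $\Gamma$ defines a *Gaussian state*, for which $\mu_j=\Gamma^{[j]}$.

We use the random-pairing measurement of [2]. Draw a uniformly random perfect matching of $\{1,\dots,2m\}$ and measure $i\gamma_a\gamma_b$ for each matched pair $a<b$. From the outcomes $o_{ab}=\pm1$, form $\Omega=\sum o_{ab}\,e_a\wedge e_b$. The least-squares, or shadow, estimator from $n$ copies is
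$$\hat L_n=\frac1n\sum_{t=1}^nX_t,\qquad X_t=c_k\Omega_t^{[k]},\qquad c_j=\binom{2m}{2j}\Big/\binom mj. \tag{1}$$

Let $\|\cdot\|_*$ be the norm on $\Lambda^{2k}$ with unit ball $\operatorname{conv}\{\pm B^{[k]}:|B|\le1\}$. Its dual norm is
$$\|h\|_\otimes=\max_{|B|\le1}|\langle h,B^{[k]}\rangle|.$$
The target of our projection is
$$\mathcal K=\{x\in\Lambda^{2k}:\|x\|_*\le C_0m^{k/2}\},$$
where $C_0$ is the constant in Theorem 3. This set need not contain the true marginal.

> **PLS for fermionic marginals**
>
> 1. Measure each copy in a random pairing and form the snapshots $X_t$.
> 2. *Robust version:* combine the snapshots by median of means, then project onto $\mathcal K$.
> 3. *Semidefinite version:* instead, project $\hat L_n$ onto a tractable set $\mathcal K_{\rm sdp}\supseteq\mathcal K$.

Both projections are Euclidean. Section III gives the details.

## II. Results

### A. Error bounds

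**Theorem 1 (Error bounds for PLS).** *Let $\rho$ be any state of $m$ modes and let $0<\delta<1/2$. Each of the following holds with probability at least $1-\delta$.*

*(a) If $n\ge C(m^2+\log(1/\delta))$, robust PLS obeys*
$$\operatorname{err}(\hat\mu)^2\lesssim\frac1m+\sqrt{\frac{m^2+\log(1/\delta)}n}.$$

*(b) If $n\ge m^{2\lceil k/2\rceil}\log(m/\delta)$, semidefinite PLS, which runs in polynomial time, obeys*
$$\operatorname{err}(\hat\mu)^2\lesssim\frac1m+\sqrt{\frac{m^{2\lceil k/2\rceil}\log(m/\delta)}n}.$$

For a state with $\eta$ particles, the normalized $k$-body reduced density matrix $\rho^{(k)}$ has entries $\binom\eta k^{-1}\operatorname{tr}(\rho\,a_J^\dagger a_I)$. Here $a_I$ is the ordered product of the annihilation operators in a set $I$ of $k$ modes.

**Corollary 1 (Trace distance).** *Suppose $\rho$ has a known particle number $\eta\ge\nu m$, where $\nu>0$ is fixed. For $C_\nu m^{-1/2}\le\epsilon\le1$, a total of $O_\nu(m^2\epsilon^{-4})$ copies suffice to estimate $\rho^{(k)}$ within $\epsilon$ in trace norm, with probability at least $2/3$.*

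### B. Optimality and a jump in sample complexity

A *nonadaptive single-copy protocol* applies an arbitrary POVM to each copy. The POVMs may be random and may differ between copies, but they are chosen before any outcome is seen. This is the model of the lower bounds in [13] that are used in [7]. Let $n_k(m,\epsilon)$ be the least number of copies with which such a protocol achieves $\operatorname{err}\le\epsilon$ with probability at least $2/3$ for every state.

**Theorem 2 (Optimal sample complexity).**

*(a) If $Cm^{-1/2}\le\epsilon\le c$, then $n_k(m,\epsilon)\asymp m^2\epsilon^{-4}$.*

*(b) If $2\le l\le k$ and $0<\epsilon\le cm^{-(l-1)/2}$, then $n_k(m,\epsilon)\gtrsim m^{2l}\epsilon^{-2}$. For $l=k$, the unprojected estimator (1) attains this bound.*

For two-body correlations, this settles every accuracy outside a constant-factor window:
$$n_2(m,\epsilon)\asymp\begin{cases}m^2\epsilon^{-4},&Cm^{-1/2}\le\epsilon\le c,\\ m^4\epsilon^{-2},&0<\epsilon\le cm^{-1/2}.\end{cases}$$
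Across the window, the cost rises from order $m^4$ to order $m^5$. Below it, no post-processing improves the worst-case cost of shadows by more than a constant factor, even if it enforces exact physicality.

The hard states commute with parity but do not have fixed particle number. We do not claim a matching lower bound for Corollary 1.

### C. The structure of fermionic marginals

**Theorem 3 (Norm inequality and Gaussian approximation).** *Every $h\in\Lambda^{2k}$ obeys*
$$\|q(h)\|_\infty\le C_0\left(m^{k/2}\|h\|_\otimes+m^{(k-1)/2}|h|\right) \tag{2}$$
*and*
$$\lambda_{\max}(q(h))\le\max_{\sigma\ \mathrm{Gaussian}}\operatorname{tr}(\sigma q(h))+Cm^{k/2-2/5}|h|. \tag{3}$$
*Consequently, for every state $\rho$, the vector $\mu_k(\rho)$ is within $C_0m^{(k-1)/2}$ of $\mathcal K$. It is also within $Cm^{k/2-2/5}$ of the correlation vector of a mixture of Gaussian states.*

The bound $\|q(h)\|_\infty\lesssim m^{k/2}|h|$ is known [14–16], as is a two-body counterpart at fixed particle number [17]. Inequality (2) identifies the coefficient tensors that can saturate it, in a form reminiscent of Latała's estimates for Gaussian chaos [18]. Its second term has the optimal order: a smaller one would make the proof of Theorem 1 contradict Theorem 2(b).

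Inequality (3) is an additive complement to the Gaussian approximation ratios of [19]. Its dual form is a de Finetti statement. Unlike that of [20], it needs no permutation symmetry among modes.

*Proof sketch.* We maximize the energy plus a multiple of $|\Gamma|^2$. If quadratic observables fluctuated strongly in the maximizing state, weakly measuring them would increase this objective. Hence their fluctuations are small. An anticommutation identity then shows that the state nearly satisfies Wick's theorem at order $k$.

Conditioning to remove correlations is a familiar route to mean-field approximations [21, 22]. The use of anticommutators of odd operators is due to Bach [23] and is central to [14, 17]. Appendix B combines these two ideas.

## III. Algorithmic considerations

### A. Robust version

We use the standard median-of-means construction for a general norm [24]. Choose a net $\mathcal N$ in the unit ball of $\Lambda^2$ with $\log|\mathcal N|\lesssim m^2$ and
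$$\|h\|_\otimes\le2\max_{B\in\mathcal N}|\langle h,B^{[k]}\rangle|\quad\text{for all }h. \tag{4}$$
Split the data into $T=\lceil8\log(|\mathcal N|/\delta)\rceil$ blocks of size $\lfloor n/T\rfloor$. Let $y_B$ be the median of the block averages of $\langle X_t,B^{[k]}\rangle$. Choose $\tilde L$ to minimize $\max_{B\in\mathcal N}|\langle\tilde L,B^{[k]}\rangle-y_B|$, and project $\tilde L$ onto $\mathcal K$. This procedure is not computationally efficient.

### B. Semidefinite version

Set $p=2\lfloor k/2\rfloor$ and $p'=2\lceil k/2\rceil$. Flatten $h\in\Lambda^{2k}$ into the matrix
$$F(h)_{S,S'}=\langle h,e_S\wedge e_{S'}\rangle,\qquad |S|=p,\quad|S'|=p',$$
and define
$$\mathcal K_{\rm sdp}=\{F^\dagger(M):\|M\|_1\le Cm^{k/2}\}.$$
Since $B^{[k]}$ is a constant multiple of $B^{[p/2]}\wedge B^{[p'/2]}$, this set contains $\mathcal K$ when $C$ is large enough.

### C. Runtime

Each snapshot has $\binom mk$ nonzero entries. The projection onto $\mathcal K_{\rm sdp}$ is a semidefinite program of polynomial size, and it need not be solved exactly. After $t$ Frank–Wolfe steps, the squared-distance objective is within $O(m^k/t)$ of its minimum [25]. This adds $O(1/t)$ to the bound on $\operatorname{err}^2$. Thus $O(\epsilon^{-2})$ computations of a leading singular pair suffice.

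One may finally project onto any closed convex set that contains all physical correlation vectors. This enforces further constraints and cannot increase the error.

## IV. Conclusion and outlook

At fixed accuracy, fermionic correlations of any fixed order can be learned from $O(m^2)$ copies, with no assumption on the state and no change to the usual measurements. The optimal nonadaptive single-copy rate $m^2\epsilon^{-4}$ persists down to $\epsilon\asymp m^{-1/2}$ and fails below that scale.

**Outlook.** For $k\ge3$, we have not determined the rate between $\epsilon\asymp m^{-1/2}$ and $\epsilon\asymp m^{-(k-1)/2}$. Nor do we know whether $m^2$ copies suffice in polynomial time. Adaptive measurements and low filling remain to be treated. It would also be interesting to know whether $2/5$ can be replaced by $1/2$ in (3).

# Appendix

**Outline.** Appendix A bounds correlation vectors and snapshot variances. Appendix B proves Theorem 3, and Appendix C deduces the error bounds. Appendix D proves the lower bounds.

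We use three elementary facts throughout.

- Every $O\in O(2m)$ is implemented by a unitary that sends $q(x)$ to $q(Ox)$.
- In bounded degree, $|x\wedge y|\lesssim|x||y|$.
- Since 2-forms commute, polarization gives
$$\|B_1\wedge\dots\wedge B_k\|_*\lesssim|B_1|\cdots|B_k|. \tag{5}$$

## A. Correlation vectors and the least-squares estimator

Write $\mathbb E_0$ for the average over $\Omega=O\Omega_0O^T$, where $\Omega_0$ is the vacuum covariance matrix and $O$ is Haar distributed on $O(2m)$. The corresponding pure Gaussian state is
$$|\Omega\rangle\langle\Omega|=2^{-m}\sum_{j=0}^mq(\Omega^{[j]}).$$
Invariance under signed permutations and the identity $|\Omega^{[j]}|^2=\binom mj$ give
$$\mathbb E_0\langle x,\Omega^{[j]}\rangle\langle y,\Omega^{[l]}\rangle=\delta_{jl}\langle x,y\rangle/c_j. \tag{6}$$
Note also that $c_j\ge\binom mj\ge(m/j)^j$.

For fixed $j$, the order of the next bound is known [14–16]. We need it uniformly in $j$.

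**Lemma 1.** *Every state obeys $|\mu_j|^2\le(em/j)^j$ for $1\le j\le m$.*

*Proof.* In each parity sector, the vectors $|\Omega\rangle^{\otimes2}$ form the orbit of a highest-weight vector of $\mathrm{Spin}(2m)$, so they span an irreducible representation. The two representations are orthogonal and have equal dimension. By Schur's lemma, $\mathbb E_0|\Omega\rangle\langle\Omega|^{\otimes2}$ is a multiple of a projector whose range contains $|\Omega_0\rangle^{\otimes2}$. Hence $\mathbb E_0\langle\Omega|\rho|\Omega\rangle^2$ is maximized by the vacuum. By (6),
$$\sum_{j=0}^m\frac{|\mu_j|^2}{c_j}=4^m\,\mathbb E_0\langle\Omega|\rho|\Omega\rangle^2\le\sum_{j=0}^m\frac{\binom mj}{c_j}\le m+1.$$
Replacing $\rho$ by its even part does not change $\mu_j$. Apply the last inequality to $L$ copies of this even state, on $mL$ modes:
$$|\mu_j(\rho)|^{2L}\le|\mu_{jL}(\rho^{\otimes L})|^2\le(mL+1)\binom{2mL}{2jL}\Big/\binom{mL}{jL}.$$
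Take $L$-th roots and let $L\to\infty$. The right side tends to $(m/j)^j(m/(m-j))^{m-j}$, where the last factor is $1$ if $j=m$. This limit is at most $(em/j)^j$. ∎

**Lemma 2.** *A snapshot $X$ in (1) obeys $\mathbb EX=\mu_k$ and $|X|^2\asymp m^{3k}$. For all $h\in\Lambda^{2k}$,*
$$\mathbb E\langle h,X\rangle^2\lesssim m^k|h|^2.$$

*Proof.* A set $S$ of size $2j$ is a union of matched pairs with probability $1/c_j$. In that case, $\Omega^{[j]}_S$ is the measured value of $q(e_S)$. Otherwise it is zero. This proves the first two claims.

Two $2k$-sets $S,S'$ can both be unions of pairs only if $|S\cap S'|=2l$ is even. The probability is then a number $\pi_l\le1/c_{2k-l}\lesssim m^{l-2k}$. Therefore
$$\mathbb E\langle h,X\rangle^2=c_k^2\sum_{l=0}^k\pi_l\operatorname{tr}(\rho\,q(g_l)),\qquad q(g_l)=\sum_{|S\cap S'|=2l}h_Sh_{S'}\,q(e_S)q(e_{S'}),$$
with $g_l\in\Lambda^{4k-4l}$. The coefficient $(g_l)_U$ is a sum, over boundedly many splittings $U=U_1\sqcup U_2$, of terms $\sum_J\pm h_{U_1\cup J}h_{U_2\cup J}$. Cauchy–Schwarz in $J$ gives $|g_l|\lesssim|h|^2$. By Lemma 1, the $l$-th term contributes at most $Cm^{2k}m^{l-2k}m^{k-l}|h|^2$. ∎

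In particular, $\mathbb E\operatorname{err}(\hat L_n)^2\asymp m^{2k}/n$. Markov's inequality gives the upper bound in Theorem 2(b).

## B. Proof of the structure theorem

Let $\iota_a$ be the adjoint of $x\mapsto e_a\wedge x$. Write $\iota(u)=\sum_au_a\iota_a$, which has operator norm $|u|$. For a set $J$, let $\iota_J$ be the ordered product of the $\iota_a$ with $a\in J$.

### Step I: small fluctuations imply an approximate Wick theorem

**Lemma 3.** *If $y$ is a sum of forms of odd degree, then every vector $\psi$ obeys*
$$\|q(y)\psi\|^2\le\sum_{|J|\ \mathrm{odd}}\|q(\iota_Jy)\psi\|^2.$$

*Proof.* Define hermitian operators $T_J=\sum_{S\supseteq J}y_Sq(e_S)$. Inclusion–exclusion gives
$$\sum_J(-1)^{|J|}T_J^2=\sum_{S\cap S'=\emptyset}y_Sy_{S'}\,q(e_S)q(e_{S'})=0,$$
because disjoint odd monomials anticommute. Hence $T_\emptyset^2\le\sum_{|J|\text{ odd}}T_J^2$. For odd $|J|$ we have $T_J=\pm q(e_J)q(\iota_Jy)$, and $q(e_J)$ is unitary. ∎

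Given weights $v_a\ge1$, define $|x|_v^2=\sum_av_a|\iota_ax|^2$.

**Lemma 4.** *Suppose $\sum_av_a^2\le\kappa^2m$, and suppose a pure state $\psi$ obeys $\operatorname{Var}_\psi q(A)\le|A|_v^2$ for all $A\in\Lambda^2$. Then*
$$|\mu_k-\Gamma^{[k]}|\lesssim\sqrt\kappa\,m^{(k-1)/2}.$$

*Proof.* Let $P$ be the adjoint of $x\mapsto\Gamma\wedge x$. It commutes with every $\iota_a$. Define the Wick-ordered operator $w(x)=q(e^{-P}x)$, and define $\nu_j\in\Lambda^{2j}$ by $\langle\nu_j,g\rangle=\langle\psi|w(g)|\psi\rangle$. Then $\nu_0=1$, $\nu_1=0$ and
$$\mu_k=\sum_{j=0}^k\Gamma^{[k-j]}\wedge\nu_j. \tag{7}$$
Put $\Gamma_a=\iota_a\Gamma$, so that $|\Gamma_a|\le1$. We have $P(e_a\wedge x)=e_a\wedge Px+\iota(\Gamma_a)x$. For odd $x$ with $\iota_ax=0$, this yields
$$w(e_a\wedge x)=i\gamma_aw(x)-w(\iota(\Gamma_a)x). \tag{8}$$

We first show that, for $1\le j\le k$,
$$\|w(x)\psi\|^2\lesssim m^{j-1}|x|_v^2\qquad\text{if }x\in\Lambda^{2j}\text{ or }x\in\Lambda^{2j+1}. \tag{9}$$
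We use induction on the degree. Degree two is the hypothesis.

For degree $2j+1$, apply Lemma 3 to $e^{-P}x$. By induction, the terms with $|J|<2j+1$ sum to at most
$$Cm^{j-1}\sum_J|\iota_Jx|_v^2\lesssim m^{j-1}|x|_v^2.$$
The terms with $|J|=2j+1$ sum to $|x|^2\le|x|_v^2$.

For degree $2j\ge4$, insert $2j\,x=\sum_ae_a\wedge\iota_ax$ into (8). Since $|\iota(\Gamma_a)y|_v\le|y|_v$, induction and Cauchy–Schwarz give
$$\|w(x)\psi\|\lesssim m^{(j-2)/2}\sum_a|\iota_ax|_v\lesssim m^{(j-1)/2}|x|_v.$$
This proves (9).

Next we show $|\nu_j|^2\lesssim\kappa m^{j-1}$ by induction, starting from $\nu_1=0$. For $j\ge2$, set $b_a=|\iota_a\nu_j|^2$. Take the expectation of (8) with $x=\iota_a\nu_j$:
$$b_a\le\|w(\iota_a\nu_j)\psi\|+|\nu_{j-1}|\sqrt{b_a}.$$
Square this inequality and sum over $a$. Using (9), the induction hypothesis and the identity $\sum_a|\iota_a\nu_j|_v^2=(2j-1)\sum_av_ab_a$, we obtain
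$$\sum_ab_a^2\lesssim m^{j-2}\sum_a(v_a+\kappa)b_a\lesssim\kappa m^{j-3/2}\Big(\sum_ab_a^2\Big)^{1/2}.$$
Therefore
$$2j|\nu_j|^2=\sum_ab_a\le\sqrt{2m}\Big(\sum_ab_a^2\Big)^{1/2}\lesssim\kappa m^{j-1}.$$
Inserting this bound and $|\Gamma|\le\sqrt m$ into (7) finishes the proof. ∎

### Step II: the disturbance caused by weak measurements

For $A\in\Lambda^2$, define $D_A$ by $i[q(A),q(x)]=q(D_Ax)$. It is the antisymmetric derivation of the exterior algebra that acts on vectors as $-2A$. Call a finite family $(A_r)$ *admissible* if $\sum_rA_r^TA_r\le I$, and set $\mathcal L=\sum_rD_{A_r}^2$.

**Lemma 5.** *For an admissible family and $x\in\Lambda^p$,*
$$\sum_r|D_{A_r}x|^2\le4p^2|x|^2,\qquad|\mathcal Lx|\le4p^2|x|.$$
*Moreover, $\|\mathcal Lh\|_\otimes\lesssim\|h\|_\otimes$ for $h\in\Lambda^{2k}$.*

*Proof.* On antisymmetric tensors, $D_A$ is the sum of the actions of $-2A$ on the $p$ slots. Cauchy–Schwarz and admissibility give the first bound. The second follows because $-\mathcal L=\sum_rD_{A_r}^TD_{A_r}$ is positive semidefinite.

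The Leibniz rule gives
$$\mathcal L(B^{[k]})=\mathcal LB\wedge B^{[k-1]}+\sum_rD_{A_r}B\wedge D_{A_r}B\wedge B^{[k-2]}.$$
For $|B|\le1$, the first two bounds and (5) show that $\|\mathcal L(B^{[k]})\|_*\lesssim1$. Since $\mathcal L$ is symmetric, the last claim follows. ∎

### Step III: a maximum principle

**Proposition 1.** *Let $h\in\Lambda^{2k}$ and $\alpha>0$. Let $M$ be the supremum of $\|q(\mathcal Lh)\|_\infty$ over admissible families. Then*
$$\lambda_{\max}(q(h))\le\max_{\|\Gamma\|_\infty\le1}\langle h,\Gamma^{[k]}\rangle+\alpha m+C\Big(1+\frac M{\alpha m}\Big)^{1/4}m^{(k-1)/2}|h|.$$

*Proof.* The function
$$\Phi(\rho)=\langle h,\mu_k(\rho)\rangle+\alpha|\mu_1(\rho)|^2$$
is convex, so it has a pure maximizer $\psi$. Let $\Gamma$ and $\mu_k$ refer to this state. Define $V\ge0$ on $\Lambda^2$ by
$$\langle A,VB\rangle=\operatorname{Re}\langle\psi|q(A)q(B)|\psi\rangle-\langle A,\Gamma\rangle\langle B,\Gamma\rangle.$$

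Fix $A$, put $Q=q(A)$, and measure $\psi$ with Kraus operators $(\cos tQ\pm\sin tQ)/\sqrt2$. As $t\to0$, each outcome has probability $1/2+O(t)$. The conditional covariance matrices are $\Gamma\pm2tVA+O(t^2)$.

Averaged over outcomes, the measurement is the equal mixture of the conjugations by $e^{\pm itQ}$. It thus sends $\mu_j$ to $\mu_j+\frac12t^2D_A^2\mu_j+O(t^4)$. The expected change of $\Phi$ is therefore
$$t^2\left(\tfrac12\langle D_A^2h,\mu_k\rangle-\alpha|D_A\Gamma|^2+4\alpha|VA|^2\right)+O(t^3).$$
By maximality, the bracket is nonpositive. Sum it over an admissible family and use Lemma 5 to get
$$\sum_r|VA_r|^2\le4m+\frac M{8\alpha}. \tag{10}$$

Maximizing the left side of (10) over admissible families is a strictly feasible semidefinite program in the variable $\sum_r|A_r\rangle\langle A_r|$. Strong duality provides a real matrix $W\ge0$ with
$$\operatorname{tr}W\le4m+\frac M{8\alpha},\qquad|VA|^2\le\operatorname{tr}(WA^TA)\quad\text{for all }A.$$
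Rotate the Majorana operators so that $W$ is diagonal. The second condition then reads $V^2\le\operatorname{diag}(W_{aa}+W_{bb})_{a<b}$. The square root is operator monotone, so
$$\operatorname{Var}_\psi q(A)=\langle A,VA\rangle\le|A|_v^2,\qquad v_a=1+\sqrt{W_{aa}}.$$
Lemma 4 applies with $\kappa^2=12+M/(4\alpha m)$. Finally,
$$\lambda_{\max}(q(h))\le\Phi(\psi)\le\langle h,\Gamma^{[k]}\rangle+|h|\,|\mu_k-\Gamma^{[k]}|+\alpha m.\qquad∎$$

### Step IV: proof of Theorem 3

Write $[h]=m^{k/2}\|h\|_\otimes+m^{(k-1)/2}|h|$. For the given $m$, let $K$ be the least number with $\|q(h)\|_\infty\le K[h]$ for all $h$. It is finite and positive. Lemma 5 gives $M\lesssim K[h]$.

For $h\ne0$, apply Proposition 1 to $\pm h$ with $\alpha m=K[h]/2$. Then $M/(\alpha m)\lesssim1$. The Gaussian term is at most $m^{k/2}\|h\|_\otimes$. Hence
$$\|q(h)\|_\infty\le C[h]+\tfrac12K[h].$$
This forces $K\le2C$, which proves (2).

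For (3), Lemmas 1 and 5 give $M\lesssim m^{k/2}|h|$. Choose $\alpha m=m^{k/2-2/5}|h|$. The last term in Proposition 1 is then at most $Cm^{1/10}m^{(k-1)/2}|h|=Cm^{k/2-2/5}|h|$.

The right sides of (2) and (3) are the support functions of the two convex sets named in the theorem, each enlarged by a Euclidean ball. The distance statements follow by convex separation. ∎

## C. Proof of the error bounds

Let $\mathcal C$ be a symmetric compact convex set containing $\mathcal K$. Let $\hat\mu$ be the projection of a vector $L$ onto $\mathcal C$. By Theorem 3, some $x\in\mathcal C$ has $|x-\mu_k|^2\lesssim m^{k-1}$. Expanding $|L-\hat\mu|^2\le|L-x|^2$ gives
$$|\hat\mu-\mu_k|^2\le|x-\mu_k|^2+2\langle L-\mu_k,\hat\mu-x\rangle\le Cm^{k-1}+4\max_{y\in\mathcal C}\langle L-\mu_k,y\rangle. \tag{11}$$
An additive error in the projection objective adds the same amount to (11).

*Proof of Theorem 1(a).* By (5), the map $B\mapsto B^{[k]}$ is $C$-Lipschitz from the unit ball to $\|\cdot\|_*$. A net of mesh $1/(2C)$ therefore satisfies (4). Since $\dim\Lambda^2=m(2m-1)$, it can be chosen with $\log|\mathcal N|\lesssim m^2$.

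Fix $B\in\mathcal N$. By Lemma 2 and Chebyshev's inequality, each block average is within $\tau=C\sqrt{m^kT/n}$ of $\langle\mu_k,B^{[k]}\rangle$ with probability at least $3/4$. By Hoeffding's inequality, the median fails this bound with probability at most $e^{-T/8}$.

Thus all medians are accurate with probability at least $1-\delta$. The definition of $\tilde L$ and (4) then give $\|\tilde L-\mu_k\|_\otimes\le4\tau$. The maximum in (11) is at most $4C_0m^{k/2}\tau$, which proves the claim. ∎

*Proof of Theorem 1(b).* We use the rectangular matrix Bernstein inequality [26, Theorem 1.6]. Suppose i.i.d. centered $d_1\times d_2$ matrices $Z_t$ have norm at most $b$, and both $\|\mathbb EZ_tZ_t^T\|_\infty$ and $\|\mathbb EZ_t^TZ_t\|_\infty$ are at most $\sigma^2$. With probability at least $1-\delta$, their average has norm $O(\sigma\sqrt{\ell/n}+b\ell/n)$, where $\ell=\log((d_1+d_2)/\delta)$.

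Take $Z_t=F(X_t-\mu_k)$. Lemma 2 gives $b\lesssim m^{3k/2}$. For a unit vector $u\in\Lambda^p$, it also gives
$$\mathbb E|Z_t^Tu|^2\le\sum_{|S'|=p'}\mathbb E\langle X_t,u\wedge e_{S'}\rangle^2\lesssim m^{k+p'}.$$
The other variance is bounded in the same way. Since $p'\ge k$ and $n\ge m^{p'}\log(m/\delta)$,
$$\|F(\hat L_n-\mu_k)\|_\infty\lesssim m^{k/2}\sqrt{m^{p'}\log(m/\delta)/n}.$$
Apply (11) with $\mathcal C=\mathcal K_{\rm sdp}$. ∎

*Proof of Corollary 1.* Estimate each $\mu_j$, for $1\le j\le k$, within $\epsilon'm^{j/2}$ and with failure probability $1/(3k)$. Use Theorem 1(a) for $j\ge2$. For $j=1$, use (1), whose mean squared error is $O(m^3/n)$.

Each $a_J^\dagger a_I$ expands into at most $4^k$ Majorana monomials with bounded coefficients. A monomial of degree $2j$ occurs in $O(m^{k-j})$ entries, because it fixes $I\triangle J$ and all but $k-j$ elements of $I\cap J$. The unnormalized matrix is thus estimated with Frobenius error $O(\epsilon'm^{k/2})$.

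This matrix has dimension $\binom mk$, so the trace-norm error is $O(\epsilon'm^k)$. Divide by $\binom\eta k\gtrsim(\nu m)^k$ and take $\epsilon'=c\nu^k\epsilon$. ∎

## D. Proof of the lower bounds

We use the information-theoretic method of [13] in the following form.

**Lemma 6.** *Suppose a random state $\rho_\theta$ obeys*
$$\mathbb E\big(2^m\langle v|\rho_\theta|v\rangle-1\big)^2\le\chi$$
*for every unit vector $v$. Let $y$ be the output of a nonadaptive single-copy protocol on $n$ copies. Suppose an event $E(\theta,y)$ has probability at least $1/2$, while $\Pr_\theta E(\theta,y_0)\le e^{-H}$ for every fixed $y_0$. Then $n\chi\ge H/2-\log2$.*

*Proof.* Condition on the randomness used to choose the measurements. Refine each POVM to rank-one elements $w_i|v_i\rangle\langle v_i|$, so that $\sum_iw_i=2^m$. Integrals replace sums for continuous POVMs.

The mean $\chi^2$-divergence of one outcome from its distribution under the maximally mixed state is at most $\chi$. Relative entropy is bounded by this divergence and is additive over independent outcomes. Hence $I(\theta;y)\le n\chi$. Data processing applied to the indicator of $E$ gives $I(\theta;y)\ge H/2-\log2$. ∎

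### 1. Mixtures of Gaussian states: Theorem 2(a)

The upper bound is Theorem 1(a). For the lower bound, let $R=\lfloor b\epsilon^{-2}\rfloor$ with a small constant $b$. In the stated range, $1\le R\le bm$. Draw $\Omega_1,\dots,\Omega_R$ independently from the distribution in (6). Let $\rho$ be the equal mixture of the Gaussian states with covariance matrices $\Omega_i/2$.

*Information per copy.* By independence, (6) and Lemma 1,
$$\mathbb E\big(2^m\langle v|\rho|v\rangle-1\big)^2=\frac1R\sum_{j\ge1}\frac{4^{-j}|\mu_j(v)|^2}{c_j}\le\frac1R\sum_{j\ge1}(e/4)^j\le\frac3R.$$

*Overlaps.* Put $z=\sqrt{k!/m^k}\sum_i\Omega_i^{[k]}$. For small $b$, an estimate with $\operatorname{err}\le\epsilon$ determines $z$ within $2^k\sqrt{k!}\,R\epsilon\le\sqrt R/8$.

For two pure Gaussian covariance matrices,
$$\langle\Omega^{[k]},\Omega'^{[k]}\rangle=\langle\Omega,\Omega'\rangle^k/k!+O(m^{k-1}).$$
To see this, expand the coordinates as Pfaffians and sum over all index tuples. Each pair of pairings contributes one trace per cycle, and every trace has modulus at most $2m$. Identical pairings give the leading term. All other pairs have fewer than $k$ cycles.

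Consequently, for two configurations and small $b$,
$$\Big|\langle z,z'\rangle-\sum_{i,l}x_{il}^k\Big|\le\frac{CR^2}m\le\frac R{16},\qquad x_{il}=\frac{\langle\Omega_i,\Omega_l'\rangle}m\in[-1,1]. \tag{12}$$

Call a configuration *typical* if $\sum_{i\ne l}\langle\Omega_i,\Omega_l\rangle^2/m^2\le1/8$. By (6), this sum has mean at most $b^2$. For small $b$, a configuration is typical with probability at least $5/6$.

*Small-ball probability.* Fix a typical configuration $(\Omega_l')$. Then (12) gives $|z'|^2\ge3R/4$, and the Gram matrix of the unit vectors $\Omega_l'/\sqrt m$ has norm at most $2$. If $|z-z'|\le\sqrt R/4$, then $\langle z,z'\rangle\ge R/2$. Since $k\ge2$, (12) implies
$$f:=\Big(\sum_{i,l}x_{il}^2\Big)^{1/2}\ge\sqrt R/2.$$

Write $\Omega_i=O_i\Omega_0O_i^T$ and condition on the determinants of the $O_i$. This conditioning at most doubles each $\mathbb Ex_{il}^2$, so $\mathbb Ef\le\sqrt2\,b\le\sqrt R/4$. The Gram bound shows that $f$ is $Cm^{-1/2}$-Lipschitz in $(O_1,\dots,O_R)$.

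On a product of connected components of $O(2m)$, a function that is $L$-Lipschitz in the joint Frobenius metric obeys [27, Theorem 5.17]
$$\Pr[f\ge\mathbb Ef+s]\le\exp\big(-(2m-2)s^2/(24L^2)\big).$$
Hence $\Pr[|z-z'|\le\sqrt R/4]\le e^{-cm^2R}$.

*Conclusion.* Let $E$ be the event that the configuration is typical and $z$ is estimated within $\sqrt R/8$. It has probability at least $1/2$. For a fixed estimate, either $E$ is empty or it contains a typical configuration $(\Omega'_l)$. In the latter case, $E$ implies $|z-z'|\le\sqrt R/4$. Lemma 6 gives $3n/R\gtrsim m^2R$, so $n\gtrsim m^2\epsilon^{-4}$. ∎

### 2. Random interacting states: Theorem 2(b)

We first take $l=k$ and use high-temperature Gibbs states of the Sachdev–Ye–Kitaev model. Lemma 1 limits their fluctuations, a mechanism also exploited in [16].

Let $d=\binom{2m}{2k}$. Let $g\in\Lambda^{2k}$ have independent $N(0,s^2)$ coordinates, where $s^2d=\beta m$ and $\beta$ is a small constant. With $\tau=2^{-m}\operatorname{tr}$, define
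$$H=q(g),\qquad\bar Z=\mathbb E\,\tau(e^H),\qquad Y=\frac{\tau(e^H)}{\bar Z},\qquad Y_v=\frac{\langle v|e^H|v\rangle}{\bar Z},\qquad\rho_g=\frac{e^H}{\operatorname{tr}e^H}.$$

*Hermite coefficients.* Write $\partial_S=\partial/\partial g_S$. For $U=S_1\triangle\cdots\triangle S_r$, we claim
$$\mathbb E\,\partial_{S_1}\cdots\partial_{S_r}e^H=\bar Z\,a(S_1,\dots,S_r)\,q(e_U),\qquad|a(S_1,\dots,S_r)|\le1. \tag{13}$$
Conjugation by $\gamma_i$ flips $g_S$ exactly when $i\in S$, and this preserves the law of $g$. The left side of (13) is therefore an even operator that anticommutes with $\gamma_i$ for $i\in U$ and commutes with it otherwise. It must be a multiple of $q(e_U)$.

By Duhamel's formula, the derivative is an average of products of $r$ unitaries and factors $e^{u_jH}$, with $u_j\ge0$ and $\sum_ju_j=1$. Hölder's inequality bounds its normalized trace norm by $\tau(e^H)$. This proves (13).

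By symmetry, $a:=a(S)$ does not depend on $S$. We claim $a\ge1/2$. Let $H_S$ be the sum of the terms of $H$ that anticommute with $q(e_S)$. The Golden–Thompson inequality and convexity of the trace exponential give
$$a\bar Z=\mathbb E\int_0^1\tau\big(e^{u(H-2H_S)}e^{(1-u)H}\big)\,du\ge\mathbb E\int_0^1\tau\big(e^{H-2uH_S}\big)\,du\ge\bar Z-\mathbb E\,\tau(H_Se^H).$$
The operator $H_S$ has at most $2k^2d/m$ terms. By Gaussian integration by parts, each contributes $s^2a\bar Z\le s^2\bar Z$ to the last expectation. Hence $a\ge1-2k^2\beta\ge1/2$.

*Fluctuations.* Parseval's identity for the Hermite expansion reads
$$\mathbb Ef(g)^2=\sum_{r\ge0}\frac{s^{2r}}{r!}\sum_{S_1,\dots,S_r}\big(\mathbb E\,\partial_{S_1}\cdots\partial_{S_r}f\big)^2.$$
Let $U_r$ be the symmetric difference of $r$ independent uniform $2k$-sets. By (13), $\mathbb EY_v=1$ and
$$\operatorname{Var}Y_v\le\sum_{r\ge1}\frac{(\beta m)^r}{r!}\,\mathbb E\langle v|q(e_{U_r})|v\rangle^2, \tag{14}$$
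$$\mathbb E|Y\mu_k(\rho_g)-ag|^2\le\sum_{r\ge2}\frac{(\beta m)^r}{r!}\Pr[|U_r|=2k]. \tag{15}$$
For $r>m/(ek)$ and small $\beta$, we have $(\beta m)^r/r!\le2^{-r}$. These terms contribute an amount exponentially small in $m$.

For $r\le m/(ek)$, put $\zeta=\sqrt{ekr/m}\le1$. Given $|U_r|=2j$, the set $U_r$ is uniform, and $j\le kr$. For $j\ge1$, Lemma 1 bounds the conditional expectation in (14) by
$$|\mu_j(v)|^2\Big/\binom{2m}{2j}\le(ej/m)^j\le\zeta^{2j}.$$
For $j=0$, it equals $1$. Thus the expectation in (14) is at most $\mathbb E\zeta^{|U_r|}$. The probability in (15) is at most $m^k\,\mathbb E\zeta^{|U_r|}$.

Reveal the $2kr$ indices one at a time. Each enlarges the current symmetric difference by one, or shrinks it by one. The second case has conditional probability at most $2kr/m\le\zeta^2$. So $\mathbb E\zeta^{|U_r|}\le(2\zeta)^{2kr}$, and for small $\beta$,
$$\frac{(\beta m)^r}{r!}\,\mathbb E\zeta^{|U_r|}\le2^{-r}(r/m)^{(k-1)r}.$$
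Summing over $r$ gives
$$\operatorname{Var}Y_v\lesssim m^{1-k},\qquad\mathbb E|Y\mu_k(\rho_g)-ag|^2\lesssim m^{2-k}\le1. \tag{16}$$
Since $Y$ is the average of $Y_v$ over an orthonormal basis, $\operatorname{Var}Y\lesssim m^{1-k}$ as well.

*The hard ensemble.* We have $\mathbb E|g|^2=\beta m$. By (16) and Markov's inequality, the event
$$\mathcal G=\{Y\ge1/2,\ \ |\mu_k(\rho_g)-ag|\le C\}$$
has probability at least $1/2$. Draw $g$ conditioned on $\mathcal G$ and prepare
$$\rho=(1-t)2^{-m}I+t\rho_g,\qquad t=\frac{16\,\epsilon m^{k/2}}{\sqrt{\beta m}}.$$
The assumption $\epsilon\le cm^{-(k-1)/2}$ ensures $t\le1$. In Lemma 6, we may take
$$\chi=8t^2\sup_v\mathbb E(Y_v-Y)^2\lesssim t^2m^{1-k}\lesssim\epsilon^2.$$

A successful estimate $\hat\mu$ gives $\hat g=\hat\mu/(ta)$ with
$$|\hat g-g|\le\sqrt{\beta m}/8+2C\le\sqrt{\beta m}/4.$$
A ball of this radius has largest Gaussian measure when centered at zero. That measure is $\Pr[\chi_d^2\le d/16]\le e^{-d/2}$, and conditioning on $\mathcal G$ at most doubles it. Lemma 6 yields $n\gtrsim d\epsilon^{-2}\asymp m^{2k}\epsilon^{-2}$.

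*Smaller $l$.* Place the hard ensemble for order $l$ on $\lfloor m/2\rfloor$ modes, and put the remaining modes in the vacuum, with covariance matrix $\Omega_0$. The component of $\mu_k$ with exactly $2l$ indices in the first group is $\mu_l\wedge\Omega_0^{[k-l]}$. Since $|\Omega_0^{[k-l]}|\asymp m^{(k-l)/2}$, an estimate of $\mu_k$ within $\epsilon m^{k/2}$ gives an estimate of $\mu_l$ within $C\epsilon m^{l/2}$. The bound just proved, applied at order $l$, gives $n\gtrsim m^{2l}\epsilon^{-2}$. ∎
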